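# HOW MUCH CAN BRANCHING COST? SHARP PATHWISE COMPARISONS WITH THE MONTE CARLO APPROXIMATION OF THE ZAKAI EQUATION

Claude

*Autonomous unpublished manuscript*

For fixed interbranching times, the branching and the weighted Monte Carlo approximations of the Zakai equation both have mean square error of order $1/N$. Crisan [*Ann. Probab.* **31** (2003) 693–718] conjectured that the constants, which are averages over the observations, favor branching by a factor exponential in time. We show that this comparison can be reversed once the observations are given, even in a correctly specified model. We construct an elliptic, exponentially ergodic signal, started from a point, for which the conjecture holds for the total mass. Yet for almost every observation path, branching has an exponentially larger mean square error, whatever the joint law of the offspring numbers.

For independent minimal variance branching and a sensor with $|h|^2\le H$, the largest possible exponential rate of loss, relative to the second moment of the Monte Carlo weights, is exactly $(\sqrt5-1)H/4$. When those weights have bounded relative variance, so that order $\varepsilon^{-2}$ samples give accuracy $\varepsilon$, this branching algorithm needs at most order $t\varepsilon^{-3}$ initial particles. No choice of offspring laws lowers the exponent $3$. The examples for these two sharpness statements have noise-free signals.

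*Key words and phrases.* Zakai equation, branching particle system, resampling, importance sampling, lower bounds.

**1. Introduction.** Consider a signal $X$ and an observation $Y$ that solve, on a probability space $(\Omega,\mathcal F,P)$,

$$dX_t=f(X_t)\,dt+\sigma(X_t)\,dV_t,\qquad dY_t=h(X_t)\,dt+dW_t. \tag{1}$$

Here $V$ and $W$ are independent standard Brownian motions, $Y_0=0$ and $H\triangleq\sup|h|^2<\infty$. The conditional law of $X_t$ given the observations is obtained by normalizing the solution of the Zakai equation [16],

$$p_t(\varphi)=p_0(\varphi)+\int_0^tp_s(\mathcal A\varphi)\,ds+\int_0^tp_s(h\varphi)\cdot dY_s,$$

where $\mathcal A$ generates $X$.

The Monte Carlo approximation $\Theta_N(t)$ of $p_t$ uses $N$ independent copies of the signal, weighted by their likelihoods. The branching approximation $U_N(t)$ of Crisan, Gaines and Lyons [7] uses particles of mass $1/N$, which die or multiply at the times $\delta,2\delta,\dots$. Crisan [6] computed both mean square errors under the reference measure $\tilde P$, for which $Y$ is a Brownian motion. For fixed $\delta$ and $t=n\delta$ they equal $c_\Theta(t)/N$ and $c_U(t)/N$. Any advantage of branching must therefore lie in the constants, and he conjectured that $c_\Theta(t)/c_U(t)$ grows exponentially.

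A filter, however, is run on one observation path, drawn from $P$. We ask how far the comparison can be carried over to that setting. With $\mathcal Y=\sigma(Y)$, put

$$C_\Theta(t)\triangleq N\operatorname{Var}\big((\Theta_N(t),1)\mid\mathcal Y\big),\qquad C_U(t)\triangleq N\operatorname{Var}\big((U_N(t),1)\mid\mathcal Y\big).$$

Both estimators are conditionally unbiased, and for the test function $1$ the constants $c_\Theta,c_U$ are the $\tilde P$-means of $C_\Theta,C_U$. Let $M(t)\triangleq C_\Theta(t)+p_t(1)^2$, the conditional second moment of a Monte Carlo weight.

First, the averaged constants can rank the methods in the wrong order. For each $\varepsilon\in(0,1/8)$ we construct a model with $H=1$ and an elliptic, exponentially ergodic signal started from a point. In it $c_\Theta/c_U$ grows exponentially, as conjectured. Nevertheless, $P$-almost surely, for all large $t=n\delta$,

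$$C_\Theta(t)\le e^{\varepsilon t},\qquad C_U(t)\ge e^{(1/4-\varepsilon)t} \tag{2}$$

(Theorem 7). The lower bound holds for every $N$ and every joint law of the offspring numbers with the prescribed means. The initial condition matters: for a stationary signal, the algorithm of [7] suffers no such increase of the growth exponent (Proposition 8).

Second, we find the exact limit of this effect. For the algorithm of [7] and every model satisfying the assumptions of Section 2,

$$\limsup_{t\to\infty}\frac1t\log\frac{C_U(t)}{M(t)}\le\frac{\sqrt5-1}{4}\,H,\qquad P\text{-a.s.} \tag{3}$$

Equality holds in a model with $\sigma=0$ in which $M(t)/p_t(1)^2$ is bounded in time (Theorem 11).

Third, the loss also occurs in probability. If $M(t)/p_t(1)^2$ is bounded, order $\varepsilon^{-2}$ Monte Carlo samples give an error of order $\varepsilon p_t(1)$ for bounded test functions. For the algorithm of [7], $N$ of order $t\varepsilon^{-3}$ suffices. In another model with $\sigma=0$, every branching mechanism needs $N\ge\varepsilon^{-3+o(1)}$ along a sequence of accuracies and times with $t=O(\log(1/\varepsilon))$ (Theorem 12).

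The closest earlier result we know is due to Chopin ([5], Theorem 4). He showed that, for a static parameter in a regular statistical model, resampling multiplies the asymptotic variance by a factor of order $t$. We know of no previous exponential loss in a correctly specified model.

In the opposite direction, particle filters are stable under strong mixing [3, 8], under multiplicative drift conditions [15], and under local Doeblin conditions combined with assumptions on the likelihood [11]. Van Handel [14] proved time-averaged uniform consistency for a broad class of ergodic signals, without a rate. Hairer and Weare [12] removed the blow-up of the variance as $\delta\to0$ while keeping equal masses. Our $\varepsilon^{-3}$ lower bound covers their algorithm too.

All our examples allow the signal to make an excursion in two stages. In the first, the sensor emits a constant that is absent from the data, and the likelihood falls to a small level $m$. In the second, it emits one of exponentially many nearly orthogonal waveforms, selected before that stage begins. This multiplies the second moment of the likelihood by a large factor $F$. The excursion contributes $m^2F$ to the Monte Carlo variance. A system with equal masses must represent the weight $m$ by a survival probability, and so it pays $mF$.

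The second stage uses orthogonal signaling, familiar from information theory, and is analyzed in the manner of Derrida's random energy model [9]. The truncation in Section 6 is in the spirit of Chatterjee and Diaconis [4].

Sections 2 and 3 contain the notation and the variance formulas. We prove (2) in Section 4 and (3) in Section 5. Section 6 concerns the number of particles.

**2. Filtering framework and two estimates.** By a *model* we mean (1) with $f,\sigma$ globally Lipschitz, $h$ bounded and continuous, and $X_0$ square integrable and independent of $(V,W)$. These are the standing assumptions of [6], Section 2. The further regularity imposed in [6] on a backward equation is neither used here nor claimed for our examples.

We fix $\delta>0$. Terminal times are of the form $t=n\delta$, and "almost surely" refers to $P$. Constants $C$ do not depend on $t$ or $N$.

Let $\mathbf P$ be the law of the signal and $x$ a generic path. The symbol $\mathbf E$ denotes integration over $x$ with $Y$ held fixed. Choose a jointly measurable version of

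$$L_{s,t}\triangleq\exp\Big(\int_s^th(x_r)\cdot dY_r-\frac12\int_s^t|h(x_r)|^2dr\Big).$$

Then $p_t(\varphi)=\mathbf E[L_{0,t}\varphi(x_t)]$. Define

$$Z_t\triangleq p_t(1),\qquad M(s,t)\triangleq\mathbf E[L_{s,t}^2],\qquad Q(s,t)\triangleq\mathbf E[L_{0,s}L_{s,t}^2].$$

Thus $M(t)=M(0,t)=Q(0,t)$, and the Cauchy–Schwarz inequality gives

$$Z_t^2\le M(t),\qquad Q(s,t)^2\le M(s,t)M(t). \tag{4}$$

On $\mathcal Y_t=\sigma(Y_r,r\le t)$ we have $dP/d\tilde P=Z_t$. In particular, $1/Z_t$ is a positive $P$-martingale, so $\inf_tZ_t>0$ almost surely.

LEMMA 1. *For each $n$, let $\mathcal G_n$ be a family of at most $Cn^2$ nonnegative $\mathcal Y_{n\delta}$-measurable random variables. Almost surely, for all large $n$,*

$$G\le n^4Z_{n\delta}\,\tilde E[G]\qquad\text{for every }G\in\mathcal G_n.$$

PROOF. We have $E[G/Z_{n\delta}]=\tilde E[G]$. Apply Markov's inequality and the Borel–Cantelli lemma. □

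The next statement combines Gaussian concentration ([2], Chapter 5) with the Sudakov–Fernique comparison ([1], Theorem 2.2.3) against independent Gaussian variables. Norms are those of $L^2(dr)$.

LEMMA 2. *Let $G_1,\dots,G_K$ be deterministic functions with $\|G_j\|^2\le v$, and let $\Gamma=\max_j\int G_j\cdot dW$. Then $E\Gamma\ge0$ and*

$$E\,e^{\theta(\Gamma-E\Gamma)}\le e^{\theta^2v/2},\qquad\theta\in\mathbb R.$$

*If $\|G_j-G_l\|^2\ge2v'$ for all $j\ne l$, then $E\Gamma\ge(1-o(1))\sqrt{2v'\log K}$, where $o(1)$ depends only on $K$ and vanishes as $K\to\infty$.*

**3. Branching particle systems.** An *admissible system* starts with $N$ independent samples from the law of $X_0$, independent of $Y$. Every particle has mass $1/N$. Given $\mathcal Y$, the system evolves as follows.

(a) Between consecutive multiples of $\delta$, given the past, the particles move independently according to the law of the signal.

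(b) At time $(i+1)\delta$, each particle is replaced by a random number of offspring at its position. Given $\mathcal Y$ and the history of the system, this number has mean $L_{i\delta,(i+1)\delta}$, evaluated on the particle's path.

The joint law of the offspring numbers is otherwise arbitrary. It may even depend on future observations. The algorithm of [6, 7], which we call the *independent system*, makes these numbers conditionally independent with minimal variance. That variance is $\nu_i=\{L\}(1-\{L\})\le L$, where $L=L_{i\delta,(i+1)\delta}$ and braces denote the fractional part.

For a path functional $F$, possibly depending on $Y$, let $(U_N(t),F)$ be $1/N$ times the sum of $F$ over the ancestral lines of the particles alive at $t$. Induction on $i$ gives

$$E[(U_N(i\delta),F)\mid\mathcal Y]=\mathbf E[L_{0,i\delta}F]. \tag{5}$$

For $t=n\delta$ and bounded $F$, put

$$\psi_i\triangleq\mathbf E[L_{i\delta,t}F\mid x_r,\ r\le i\delta],\qquad\xi_i\triangleq L_{i\delta,(i+1)\delta}\psi_{i+1},\qquad D_i\triangleq\mathbf E[L_{0,i\delta}(\xi_i-\psi_i)^2].$$

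The identity in (6) below is a conditional form of [6], Theorem 17.

PROPOSITION 3. (i) *Every admissible system satisfies $N\operatorname{Var}((U_N(t),F)\mid\mathcal Y)\ge\sum_{i<n}D_i$.*

(ii) *For the independent system,*

$$\begin{aligned}N\operatorname{Var}((U_N(t),F)\mid\mathcal Y)&=\operatorname{Var}_{\mathbf P}(\psi_0)+\sum_{i<n}\big(D_i+\mathbf E[L_{0,i\delta}\nu_i\psi_{i+1}^2]\big)\\&\le2\sum_{i=0}^n\mathbf E[L_{0,i\delta}L_{i\delta,t}^2F^2].\end{aligned} \tag{6}$$

(iii) *If $\sigma=0$, the independent system satisfies $C_U(t)\ge Q(i\delta,t)-Z_t^2$ for $0\le i\le n$.*

PROOF. Given $\mathcal Y$, consider the sequence

$$(U_N(0),\psi_0),\quad\frac1N\sum\xi_0,\quad(U_N(\delta),\psi_1),\quad\frac1N\sum\xi_1,\quad\dots,\quad(U_N(t),F),$$

where $\xi_i$ is summed over the particles present just before time $(i+1)\delta$. By (a) and (b), this is a martingale. Its increment during the $i$th motion step is $N^{-1}\sum(\xi_i-\psi_i)$. The summands are conditionally independent and centered, so by (5) the increment has second moment $D_i/N$. Orthogonality of the increments proves (i) when the terminal variance is finite. Otherwise (i) is trivial.

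For the independent system, the same calculation at branching times gives the identity in (6). By conditional Jensen, the initial term is at most the summand of index $0$ in the last sum of (6), and $D_i$ is at most the summand of index $i$. Since $\nu_i\le L_{i\delta,(i+1)\delta}$, the branching term is at most the summand of index $i+1$. This proves (ii).

For (iii), the $N$ families are independent and identically distributed given $\mathcal Y$. Let $n_r$ be the size of one family at time $r$, and let $s=i\delta$. When $\sigma=0$, all its members follow the same path. Hence

$$C_U(t)+Z_t^2=E[n_t^2\mid\mathcal Y]\ge E[n_s^2L_{s,t}^2\mid\mathcal Y]\ge E[n_sL_{s,t}^2\mid\mathcal Y]=Q(s,t).\qquad\square$$

Taking $i=0$ in (iii) gives $C_U\ge C_\Theta$ for noise-free signals, in agreement with [5]. So even the averaged conjecture needs some hypothesis on the signal.

**4. Exponential loss for an ergodic signal.** Fix $\eta\in(0,1/100)$, and put $\mu=3/\eta$ and $\ell=\eta^{-2}$. On $\mathbb T=\mathbb R/\mathbb Z$ choose smooth functions $a,b$ with values in $[0,1]$ such that

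$$a^2+b^2=1,\qquad a=1\text{ on }[-\eta/4,\eta/4],\qquad a=0\text{ outside }[-\eta/2,\eta/2].$$

The signal $X=(S,R)$ takes values in $\mathbb T\times\mathbb R$, starts at $(0,1)$ and solves

$$dS=\kappa\,dV^1,\qquad dR=\big(\mu(a^2-b^2)+\tfrac12a^2\big)(S)\,R\,dt+a(S)R\,dV^2+dV^3. \tag{7}$$

Thus $R$ is a linear diffusion with a switching coefficient, of a kind related to that studied in [10]. Write $\langle y\rangle=(1+y^2)^{1/2}$ and define the sensor by

$$h(S,R)\triangleq\big(a(S),\,b(S)\mathsf e(R)\big)\in\mathbb R^3,\qquad\mathsf e(y)\triangleq\frac y{\langle y\rangle}\big(\cos\langle y\rangle^{1/2},\,\sin\langle y\rangle^{1/2}\big).$$

Then $H=1$ and $|h|^2=a^2+g^2$, where $g\triangleq b(S)R/\langle R\rangle$. With $\Lambda_t\triangleq\mu\int_0^t(a^2-b^2)\,dr+\int_0^ta\,dV^2$, we have

$$R_t=e^{\Lambda_t-\Lambda_s}\Big(R_s+\int_s^te^{\Lambda_s-\Lambda_r}\,dV_r^3\Big). \tag{8}$$

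Choose $\kappa>0$ so small that $8\pi^2\kappa^2\le\eta^3$ and, for every starting point of $S$,

$$\mathbf E\exp\Big(4\int_0^\ell(a(S_r)-a(S_0))^2dr\Big)\le e^{\eta\ell}. \tag{9}$$

This is possible because $a$ is bounded and Lipschitz. The model does not depend on $\delta$.

Let $I=[-\eta/8,\eta/8]$, $J=[1/4,3/4]$ and $J_0=[3/8,5/8]$. Started at distance $y$ from the midpoint of an arc of length $l$, the process $S$ stays in that arc for time $u$ with probability at least $\cos(\pi y/l)e^{-\pi^2\kappa^2u/(2l^2)}$. Consequently,

$$\mathbf P_0(S_r\in I,\ r\le u)\ge e^{-\eta u},\qquad\inf_{y\in J_0}\mathbf P_y(S_r\in J,\ r\le u)\ge\tfrac12e^{-\eta u}. \tag{10}$$

For the true signal, put $\Delta_t\triangleq\int_0^t|h(X_r)|\,dr$. Let $L^W_{s,t}$ denote $L_{s,t}$ with $W$ in place of $Y$. By (1),

$$|\log L_{s,t}-\log L^W_{s,t}|\le\Delta_t-\Delta_s. \tag{11}$$

LEMMA 4. *The diffusion* (7) *is elliptic and exponentially ergodic in total variation. In the coordinates $(S,\operatorname{arsinh}R)$, with $S$ lifted to $\mathbb R$, it satisfies the assumptions of Section 2. Moreover,*

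$$\mathbf E\exp\Big(2\int_0^t(g^2-a^2)\,dr\Big)\le Ce^{\eta t}, \tag{12}$$

*and almost surely $\Delta_t\le2\sqrt\eta\,t$ for all large $t$.*

PROOF. Ellipticity is clear. With $y=\operatorname{arsinh}R$, Itô's formula gives coefficients that are polynomials in $a(S)$, $b(S)$, $\tanh y$ and $1/\cosh y$. They are globally Lipschitz.

Let $d_0=\int_{\mathbb T}(a^2-b^2)\le2\eta-1<0$, and solve $\frac12\kappa^2\chi''=\mu(d_0-a^2+b^2)$ on $\mathbb T$. For small $\theta>0$, the function $\mathcal V=(1+\theta\chi(S))\langle R\rangle^\theta$ satisfies

$$\lim_{|R|\to\infty}\mathcal A\mathcal V/\mathcal V=\theta\mu d_0+O(\theta^2)<0,$$

uniformly in $S$. Hence $\mathcal A\mathcal V\le-\alpha\mathcal V+C$ for some $\alpha>0$. By ellipticity the transition densities are positive and continuous, so compact sets are small. This drift inequality, with $\mathcal V\to\infty$ at infinity, implies exponential ergodicity ([13], Theorem 6.1).

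Itô's formula shows that $\log\langle R\rangle$ has drift at most $\mu(a^2-g^2)+1$. Its martingale part $\mathcal N$ has quadratic variation at most $t$. Since $\log\langle R_t\rangle\ge0$ and $\log\langle R_0\rangle\le1$,

$$\int_0^t(g^2-a^2)\,dr\le\frac{1+t+\mathcal N_t}\mu.$$

This gives (12), because $2/\mu+2/\mu^2\le\eta$. Also $\mathcal N_t/t\to0$ and $t^{-1}\int_0^ta^2dr\to\int_{\mathbb T}a^2\le\eta$ almost surely. Therefore $\limsup t^{-1}\int_0^t|h(X_r)|^2dr\le2\eta+1/\mu<4\eta$. The bound on $\Delta_t$ follows by Cauchy–Schwarz. □

PROPOSITION 5. *Almost surely, $M(t)\le e^{5\sqrt\eta\,t}$ for all large $t$.*

PROOF. Put $\bar a_r=a(S_{\ell\lfloor r/\ell\rfloor})$. For every signal path, $|\int_0^t\bar a\,dW^1|$ is at most the sum of the absolute increments of $W^1$ over blocks of length $\ell$, including a final partial block. By the strong law, this sum is eventually at most $t/\sqrt\ell=\eta t$. Hence, by (11), $M(t)\le e^{2\Delta_t+2\eta t}M'(t)$ eventually, where

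$$M'(t)\triangleq\mathbf E\Big[(L^W_{0,t})^2\exp\Big(-2\int_0^t\bar a\,dW^1\Big)\Big].$$

Integrating over $W$ gives

$$E[M'(t)]=\mathbf E\exp\Big(2\int_0^t(a-\bar a)^2dr+\int_0^t(g^2-a^2)\,dr\Big)\le Ce^{\eta t}.$$

The inequality uses Cauchy–Schwarz, (12), and (9) on each block. By Markov's inequality and Borel–Cantelli, $M'(t)\le e^{2\eta t}$ eventually. Finally, $4\sqrt\eta+4\eta\le5\sqrt\eta$. □

PROPOSITION 6. *Take $F=1$, $t=n\delta$ and $i=\lceil(\frac12+\eta)n\rceil$. Almost surely, $D_i\ge e^{(1/4-5\sqrt\eta)t}$ for all large $t$.*

PROOF. Put $s=i\delta$, $s'=s+\delta$, $\tau=t-s'$ and $K=\lceil e^{2\tau}\rceil$. Then $\tau=(\frac12-\eta)t+O(1)$ and $s-\tau\ge2\eta t$. We realize $\mathbf P$ on the space of the driving Brownian motions. By the Markov property, this does not change $\psi_i$ or $\xi_i$.

*Step 1. Many continuations of one path.* Let

$$A=\{S_r\in I\text{ for }r\le s,\ \ R_s\ge e^{\mu s}\}.$$

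Given the first condition, $V^2_s$ and $\int_0^se^{-\Lambda_r}dV^3_r$ are both nonnegative with probability $1/4$. Thus $\mathbf P(A)\ge\frac14e^{-\eta s}$, by (8) and (10).

Let $B$ be the event that

$$\int_s^{s'}a^2dr\ge\frac\delta2,\qquad S_{s'}\in J_0,\qquad\Lambda_{s'}\ge\Lambda_s,\qquad\Big|\int_s^{s'}e^{\Lambda_s-\Lambda_r}dV^3_r\Big|\le1.$$

On $A$, its conditional probability given the past at $s$ is at least some $q>0$ independent of $t$. Indeed, the first two conditions have probability bounded below uniformly in $S_s\in I$. Given such a path of $S$, the variable $\Lambda_{s'}-\Lambda_s$ is Gaussian with bounded mean and variance in $[\delta/2,\delta]$. With probability bounded below, it is nonnegative and $\sup_{[s,s']}|\Lambda-\Lambda_s|\le C$. The last integral is then conditionally a centered Gaussian variable of bounded variance.

On $A\cap B$, for large $t$, (8) gives

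$$R_{s'}\ge\tfrac12e^{\mu s},\qquad|\log(R_{s'}/R_s)-(\Lambda_{s'}-\Lambda_s)|\le2e^{-\mu s}\le e^{-5\tau}.$$

The Gaussian density just mentioned is bounded. Given $B$ and a past in $A$, it follows that $\log R_{s'}$ lies in any prescribed interval of length $2e^{-5\tau}$ with probability at most $Ce^{-5\tau}$.

Now draw a path up to $s$ conditioned on $A$. Then draw $K$ independent continuations $x^1,\dots,x^K$ up to $s'$, each conditioned on $B$. Write $\mathbf E^*$ for the resulting expectation, and $r_j$ and $\xi^j$ for the values of $R_{s'}$ and $\xi_i$ on $x^j$. With $\mathbf P^*$-probability at least $1-CK^2e^{-5\tau}=1-o(1)$,

$$|\log r_j-\log r_l|\ge e^{-5\tau}\qquad\text{for all }j\ne l. \tag{13}$$

Since $\max_j\xi^j\le\psi_i+(\sum_j(\xi^j-\psi_i)^2)^{1/2}$, Cauchy–Schwarz gives

$$\mathbf P(A)\,\mathbf E^*\Big[L_{0,s}^{1/2}\max_j\xi^j\Big]\le\mathbf E\big[L_{0,s}^{1/2}L_{s,t}\big]+(KD_i/q)^{1/2}. \tag{14}$$

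*Step 2. The waveforms.* To bound $\psi_{i+1}$ from below at $x^j$, restrict to the event that $S$ stays in $J$ during $[s',t]$. Its probability is at least $\frac12e^{-\eta\tau}$. On this event $a=0$, $b=1$ and $R_{s'+u}=r_je^{-\mu u}+O_u$, where $O$ is a centered Gaussian process independent of $S$, with variance at most $1$. Define

$$G_j(r)=\begin{cases}\frac12h(x_r),&r\le s,\\ h(x^j_r),&s<r\le s',\\ \big(0,\ E_O[\mathsf e(r_je^{-\mu u}+O_u)]\big),&r=s'+u\le t.\end{cases}$$

Then $\|G_j\|^2\le t$. Put $\Gamma=\max_j\int_0^tG_j\cdot dW$. Apply (11) and Jensen's inequality, first to the conditioned motion after $s'$ and then to $\mathbf E^*$. This yields

$$\mathbf E^*\Big[L_{0,s}^{1/2}\max_j\xi^j\Big]\ge\frac12\exp\Big(-\eta\tau-\Delta_t-\frac s4-\frac{t-s}2+\mathbf E^*\Gamma\Big). \tag{15}$$

For $u\le\tau$ we have $r_je^{-\mu u}\ge\frac12e^{\mu(s-\tau)}\to\infty$. Hence, uniformly in $j$, $u$ and the sampled paths,

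$$G_j(s'+u)=\big(0,\ \cos(\sqrt{r_j}\,e^{-\mu u/2}),\ \sin(\sqrt{r_j}\,e^{-\mu u/2})\big)+o(1).$$

Under (13), the number $\omega=|\sqrt{r_j}-\sqrt{r_l}|$ satisfies $\omega e^{-\mu\tau/2}\ge\frac13e^{\mu\eta t-5\tau}\ge1$ for large $t$. Therefore

$$\int_0^\tau\cos(\omega e^{-\mu u/2})\,du=\frac2\mu\int_{\omega e^{-\mu\tau/2}}^\omega\frac{\cos y}y\,dy=O(1),$$

and so $\|G_j-G_l\|^2\ge2\tau-o(t)$.

By Lemma 2, the $W$-mean of $\Gamma$ is at least $2\tau-o(t)$ on (13), and it is always nonnegative. Thus $E[\mathbf E^*\Gamma]\ge2\tau-o(t)$. By Jensen's inequality, the exponential bound of Lemma 2, with $v=t$, passes to the average $\mathbf E^*\Gamma$. Borel–Cantelli now gives $\mathbf E^*\Gamma\ge2\tau-o(t)$ almost surely.

*Step 3. Conclusion.* By (15), the left side of (14) is at least

$$\exp\big(\tfrac32\tau-\tfrac14s-\eta t-\Delta_t-o(t)\big).$$

This is eventually at least $e^{0.3t}$, since $\eta<1/100$. The $W$-mean of $\mathbf E[(L^W_{0,s})^{1/2}L^W_{s,t}]$ is at most $1$. So the first term on the right of (14) is eventually at most $n^2e^{\Delta_t}\le n^2e^{0.2t}$, which is negligible. It follows that

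$$\log D_i\ge\tau-\tfrac12s-2\eta t-2\Delta_t-o(t)\ge\big(\tfrac14-\tfrac72\eta-4\sqrt\eta-o(1)\big)t.$$

Since $\frac72\eta<\sqrt\eta$, the proof is complete. □

THEOREM 7. *For every $\varepsilon\in(0,1/8)$ there is a model with smooth $h$ and $H=1$, whose signal is an elliptic, exponentially ergodic diffusion on $\mathbb T\times\mathbb R$ started from a point, such that the following hold for every $\delta>0$ and the test function $1$.*

(i) *For the independent system, $\limsup_{t\to\infty}t^{-1}\log(c_U(t)/c_\Theta(t))<0$.*

(ii) *Almost surely, for all large $t$, we have $C_\Theta(t)\le M(t)\le e^{\varepsilon t}$, while $C_U(t)\ge e^{(1/4-\varepsilon)t}$ for every $N$ and every admissible system.*

PROOF. Take $\eta=(\varepsilon/5)^2$. Part (ii) follows from Propositions 3(i), 5 and 6.

For (i), put $\Psi_i=\tilde E\,\mathbf E[\psi_i^2]$. By (10),

$$\bar M\triangleq\tilde E[M(t)]=\mathbf E\exp\int_0^t|h(x_r)|^2dr\ge e^{(1-\eta)t}.$$

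The identity in (6) and the independence of the increments of $Y$ under $\tilde P$ give

$$c_U(t)\le(1+e^\delta)\sum_{i=0}^n\Psi_i,\qquad c_\Theta(t)\ge\bar M-\Psi_0. \tag{16}$$

Let $x,x'$ be signal paths that agree until $s=i\delta$ and then evolve independently. Then

$$\Psi_i=\mathbf E\exp\int_s^th(x_r)\cdot h(x'_r)\,dr\le e^{t-s}.$$

The mean of $\exp(-\int_0^1(a(S_r)-a(S'_r))^2dr)$, for independent copies $S,S'$, is continuous in their starting points and everywhere smaller than $1$. Compactness and the Markov property show that the same mean over an interval of length $u$ is at most $Ce^{-2\alpha u}$, for some $\alpha>0$.

Write $2h\cdot h'=|h|^2+|h'|^2-|h-h'|^2$ and apply Cauchy–Schwarz conditionally on $x_s$. We obtain

$$\Psi_i\le Ce^{-\alpha(t-s)}\,\mathbf E\exp\int_s^t|h(x_r)|^2dr\le Ce^{-\alpha(t-s)}\bar M.$$

Use this for $s\le t/2$, and use $\Psi_i\le e^{t/2}$ otherwise. Then $\max_i\Psi_i\le C(e^{-\alpha t/2}+e^{-t/4})\bar M$, and (16) proves (i). □

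REMARK 1. The loss is not caused by a shrinking population, since the conditional mean population is $NZ_t$ and $\inf_tZ_t>0$. One may also give the particles mass $Z_{i\delta}/N$ at time $i\delta$ and rescale the offspring means, so that the mean population stays equal to $N$. This replaces $D_i$ by $Z_{i\delta}D_i$ in Proposition 3(i), so the exponential loss persists.

The signal in Theorem 7 cannot be started from its invariant law.

PROPOSITION 8. *Consider any model with a stationary signal. If $\limsup t^{-1}\log M(t)\le\Lambda$ almost surely, for a constant $\Lambda$, then the independent system satisfies $\limsup t^{-1}\log C_U(t)\le\Lambda$ almost surely.*

PROOF. We have $\Lambda\ge0$, because $M(t)\ge Z_t^2$. Fix $\varepsilon>0$ and $q>1$. The variables

$$\zeta_i=\sup_{n\ge i}e^{-(\Lambda+\varepsilon)(n-i)\delta}M(i\delta,n\delta)$$

are finite and form a stationary sequence. By Birkhoff's theorem, there is almost surely a finite $K\ge1$ such that $\{i:\zeta_i\le K\}$ has positive density. Hence every grid time $s\le t$ has a grid time $s'\in[s,t]$ with $M(s',t)\le Ke^{(\Lambda+\varepsilon)t}$ and $s'-s=o(t)$, uniformly in $s$. (If necessary, take $s'=t$.)

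Hölder's inequality gives

$$M(s,t)\le M(s',t)^{1-1/q}\,\mathbf E[L_{s,s'}^{2q}L_{s',t}^2]^{1/q}.$$

By Lemma 1, applied to all pairs of grid times, the last expectation is eventually at most $n^4Z_te^{2q^2H(s'-s)+Ht}$. Since $Z_t^2\le M(t)$,

$$\limsup_{t\to\infty}\frac1t\max_s\log M(s,t)\le\Lambda+\varepsilon+\frac{\Lambda+H}q.$$

Let $\varepsilon\to0$ and $q\to\infty$, and apply (4) and (6). □

**5. Exact exponent of the loss.** We first construct a family of noise-free models, used here and in Section 6. Its parameters are $u\in[0,1)$, $\beta\in[1,3]$ and $\rho\in(0,2]$, subject to

$$\beta\min(1,\rho)\le(1+u)^2. \tag{17}$$

Choose multiples $s_k$ of $\delta$ with $s_1\ge4$ and $s_{k+1}\ge s_k^2$. Put

$$\tau_k=\delta\lfloor\beta s_k/\delta\rfloor,\qquad K_k=\lceil e^{\rho\tau_k}\rceil,\qquad w_k=\exp(-s_k^{2/3}).$$

Let $T_0=0$, $T'_k=T_{k-1}+s_k$ and $T_k=T'_k+\tau_k$. Then $T_{k-1}=o(s_k)$ and $\sum_kw_k<1/2$. Let $\chi_k(r)$ and $\hat\chi_k(r)$ be the distances from $r$ to the complements of $[T_{k-1},T'_k]$ and $[T'_k,T_k]$, respectively, truncated at $1$. For $1\le j\le K_k$, define

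$$g_{k,j}(r)=\hat\chi_k(r)\big(\cos(2\pi jr/\tau_k),\ \sin(2\pi jr/\tau_k)\big),$$

$$y_0=\Big(-u\sum_k\chi_k,\ 0\Big),\qquad y_{k,j}=y_0+\big((1+u)\chi_k,\ 0\big)+g_{k,j}.$$

These profiles take values in the unit disc. Trigonometric orthogonality gives

$$\tau_k-2\le\|g_{k,j}\|^2\le\tau_k,\qquad\|g_{k,j}-g_{k,l}\|^2\ge2\tau_k-8\quad(j\ne l). \tag{18}$$

Let the random label $\alpha$ equal $(k,j)$ with probability $w_k/K_k$, and $0$ otherwise. Put $\varphi_0=0$ and $\varphi_{k,j}(r)=(1-|r-T_k|)_+$.

LEMMA 9. *There are a model on $\mathbb R^2$, with $\sigma=0$, Lipschitz $h$ and $H=1$, and a Lipschitz function $\varphi:\mathbb R^2\to[0,1]$, such that the signal paths are indexed by $\alpha$ and*

$$h(X_r)=y_\alpha(r),\qquad\varphi(X_r)=\varphi_\alpha(r).$$

PROOF. Take $f(x)=7x$. Let $X_0$ be the unit vector at angle $\vartheta_\alpha$, where $\vartheta_0=0$ and $\vartheta_{k,j}=2^{-k}(1+j/(2K_k))$. The required identities define $h$ and $\varphi$ on a union of disjoint rays, with time $r$ corresponding to radius $e^{7r}$.

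Since $K_k\le2e^{6s_k}$, the time derivatives of the profiles are bounded by $Ce^{7r}$. This gives a uniform Lipschitz bound along each ray.

Suppose that two profiles differ at time $r$. If their labels share the index $k$, then $r\ge s_k$ and their angles differ by at least $2^{-k-1}/K_k$. Otherwise, one of the labels has an index $k$ with $r\ge T_{k-1}\ge k-1$, and the angles differ by at least $2^{-k-2}$. In both cases the angular difference multiplied by $e^{7r}$ is bounded below.

Thus $h$ and $\varphi$ are Lipschitz on the union of the rays. Extend their coordinates to Lipschitz functions on $\mathbb R^2$, and project onto the unit disc and onto $[0,1]$, respectively. □

Put $\bar W=Y-\int_0^\cdot y_0\,dr$, and let $\ell_r$ be the value of $L_{0,r}$ on the path with label $0$. On the path with label $(k,j)$,

$$L_{0,r}=\ell_r\,m_k(r)\,\Xi_{k,j}(r),$$

where $m_k(\cdot)$ and $\Xi_{k,j}(\cdot)$ are the stochastic exponentials of $(1+u)\int\chi_k\,d\bar W^1$ and $\int g_{k,j}\cdot d\bar W$. We write $m_k$ and $\Xi_{k,j}$ for their final values.

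Let $P_0=P(\cdot\mid\alpha=0)$, under which $\bar W$ is a Brownian motion. Every profile differs from $y_0$ only on a bounded interval. By the Cameron–Martin theorem, a property of $Y$ that holds $P_0$-almost surely therefore holds $P$-almost surely.

LEMMA 10. *Almost surely, $Z_t\ge\ell_t/2$ and $\sup_tM(t)/\ell_t^2<\infty$. Moreover,*

$$\begin{gathered}\log m_k=-\tfrac12(1+u)^2s_k+O(s_k^{3/5}),\qquad\log\ell_{T'_k}=\log\ell_{T_k}=\tfrac12u^2s_k+o(s_k),\\ \log\max_j\Xi_{k,j}\ge\big(\sqrt{2\rho}-\tfrac12\big)\tau_k-o(s_k).\end{gathered} \tag{19}$$

PROOF. We work under $P_0$. The label $0$ has probability at least $1/2$, so $Z_t\ge\ell_t/2$. The first line of (19) follows from Gaussian tail bounds and Borel–Cantelli. The second follows in the same way from (18) and Lemma 2.

By Doob's maximal inequality and Borel–Cantelli, for all large $k$ and all $r$,

$$m_k(r)\le k^2,\qquad\frac1{K_k}\sum_j\Xi_{k,j}(r)\le k^2,\qquad\frac1{K_k}\sum_j\Xi_{k,j}(r)^2\le k^2e^{\tau_k}.$$

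The second inequality also bounds the last average by $k^4K_k$. By (17), that average is therefore at most $2k^4e^{(1+u)^2s_k}$.

Before $T'_k$ we have $\Xi_{k,j}(r)=1$, and afterwards $m_k(r)=m_k$. So the labels with index $k$ contribute to $M(t)/\ell_t^2$, uniformly in $t$, at most

$$w_kk^4\big(1+2m_k^2e^{(1+u)^2s_k}\big)=\exp\big(-s_k^{2/3}+O(s_k^{3/5})\big).$$

This is summable. Each of the finitely many remaining indices contributes a bounded function of $t$. □

THEOREM 11. *Let $\gamma=(\sqrt5-1)/4$ and consider the independent system.*

(i) *For every model, almost surely, for all large $t=n\delta$ and all measurable $\varphi$ with $|\varphi|\le1$,*

$$N\operatorname{Var}((U_N(t),\varphi)\mid\mathcal Y)\le4n^4e^{\gamma Ht}M(t).$$

(ii) *For every $\delta>0$ there is a model with $\sigma=0$, Lipschitz $h$ and $H=1$ such that, almost surely,*

$$\sup_t\frac{M(t)}{Z_t^2}<\infty,\qquad\limsup_{t\to\infty}\frac1t\log\frac{C_U(t)}{M(t)}=\gamma.$$

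PROOF. Let $\lambda=(\sqrt5-1)/2$, so that $\lambda^2+\lambda=1$ and $\gamma=1/(2+2\lambda)$.

(i) Fix a grid time $s\le t$ and set

$$\zeta\triangleq-\frac1{M(s,t)}\,\mathbf E\Big[L_{s,t}^2\int_0^sh(x_r)\cdot dY_r\Big].$$

Under $\tilde P$, condition on the increments of $Y$ over $[s,t]$. This fixes the probability measure $L_{s,t}^2\,d\mathbf P/M(s,t)$ and leaves $Y$ a Brownian motion on $[0,s]$. By stochastic Fubini, $\zeta$ is then a centered Gaussian variable of variance at most $Hs$. Since $\tilde E[M(s,t)]\le e^{H(t-s)}$,

$$\tilde E[e^{\lambda\zeta}]\le e^{\lambda^2Hs/2},\qquad\tilde E[M(s,t)e^{\lambda\zeta}]\le e^{H(t-s)+\lambda^2Hs/2}.$$

Apply Lemma 1 to both variables, multiply the two bounds and use $Z_t^2\le M(t)$. Almost surely, for all large $t$ and all grid times $s\le t$,

$$M(s,t)e^{2\lambda\zeta}\le n^8M(t)\,e^{H(t-s)+\lambda^2Hs}. \tag{20}$$

Jensen's inequality for the same probability measure gives $Q(s,t)/M(s,t)\ge e^{-\zeta-Hs/2}$. By (4), the ratio $\mathcal R=Q(s,t)/M(t)$ therefore satisfies both

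$$\mathcal R^2\le\frac{M(s,t)}{M(t)}\qquad\text{and}\qquad\mathcal R\le\frac{M(s,t)}{Q(s,t)}\le e^{\zeta+Hs/2}.$$

Combining these with (20), we get

$$\mathcal R^{2+2\lambda}\le n^8e^{H(t-s+\lambda^2s+\lambda s)}=n^8e^{Ht}.$$

Thus $Q(s,t)\le n^3e^{\gamma Ht}M(t)$, and (6) proves (i).

(ii) Use Lemma 9 with $u=\lambda$, $\beta=(1+\lambda)^2$ and $\rho=2$. The first assertion follows from Lemma 10. Keeping only the best label with index $k$ gives

$$\frac{Q(T'_k,T_k)}{\ell_{T_k}^2}\ge\frac{w_km_k}{K_k\ell_{T_k}}\max_j\Xi_{k,j}^2.$$

By (19), the logarithm of the right side is at least

$$\tau_k-\tfrac12(1+\lambda)^2s_k-\tfrac12\lambda^2s_k-o(s_k)=\big(\lambda+\tfrac12-o(1)\big)s_k.$$

Both $M(T_k)$ and $Z_{T_k}^2$ are $O(\ell_{T_k}^2)$, and $T_k\sim(1+(1+\lambda)^2)s_k$. Proposition 3(iii) shows that the limit superior is at least

$$\frac{\lambda+1/2}{1+(1+\lambda)^2}=\frac{\sqrt5}{5+\sqrt5}=\gamma.$$

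Part (i) gives the reverse inequality. □

**6. Exact exponent of the number of particles.** A large variance can be due to rare runs of an algorithm. We therefore also study the relative error

$$\mathcal E_N(t,\varphi)\triangleq\frac{|(U_N(t),\varphi)-p_t(\varphi)|}{Z_t}$$

in mean and in probability. On $\{M(t)\le vZ_t^2\}$, and for $|\varphi|\le1$, the corresponding Monte Carlo error has conditional root mean square at most $(v/N)^{1/2}$.

THEOREM 12. (i) *For every model, $t=n\delta$, $v\ge1$ and measurable $\varphi$ with $|\varphi|\le1$, the independent system satisfies*

$$E\big[\mathcal E_N(t,\varphi);\ M(t)\le vZ_t^2\big]\le4\Big(\frac{(n+1)v}N\Big)^{1/3}.$$

(ii) *For every $\delta>0$ there are a model with $\sigma=0$, Lipschitz $h$ and $H=1$, a Lipschitz function $\varphi$ with values in $[0,1]$, and branching times $T_k$ with the following properties. Almost surely, $\sup_tM(t)/Z_t^2<\infty$. For each $\eta\in(0,1)$ there are deterministic $\varepsilon_k\to0$, with $T_k=O(\log(1/\varepsilon_k))$, such that almost surely*

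$$P\big(\mathcal E_N(T_k,\varphi)>\varepsilon_k\mid\mathcal Y\big)\longrightarrow1,$$

*uniformly over all $N\le\varepsilon_k^{-(3-\eta)}$ and all admissible systems.*

PROOF. (i) For $m>0$, let $G=\{\min_{i\le n}L_{0,i\delta}\ge m\}$, and split $\varphi(x_t)$ according to $G$ and $G^c$.

On $G$ we have $L_{0,i\delta}L_{i\delta,t}^2\le L_{0,t}^2/m$. By (6), the error for $\varphi(x_t)1_G$ has conditional second moment at most $2(n+1)M(t)/(mN)$.

By (5), the error for $\varphi(x_t)1_{G^c}$ has conditional first absolute moment at most $2\mathbf E[L_{0,t}1_{G^c}]$. For each signal path, $L_{0,i\delta}$ is a $\tilde P$-martingale. Stopping it when it first falls below $m$ gives

$$E\Big[\frac{\mathbf E[L_{0,t}1_{G^c}]}{Z_t}\Big]=\mathbf E\,\tilde E[L_{0,t}1_{G^c}]\le m.$$

The expectation in (i) is thus at most $2m+(2(n+1)v/(mN))^{1/2}$. Choose $m=((n+1)v/N)^{1/3}$.

(ii) Use Lemma 9 with $u=0$, $\beta=2$ and $\rho=1/2$. Then $\ell_t=1$, $\bar W=Y$, $\tau_k=2s_k$ and $K_k=\lceil e^{s_k}\rceil$. By Lemma 10, $M(t)$ and $Z_t$ are almost surely bounded, $Z_t\ge1/2$, and

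$$p_{T_k}(\varphi)=\frac{w_km_k}{K_k}\sum_j\Xi_{k,j}\ge e^{-s_k/2-o(s_k)}. \tag{21}$$

Put $\varepsilon_k=e^{-(1+\eta/3)s_k/2}$ and $\theta=\eta^2/18$. The restriction on $N$ becomes $N\le e^{(3/2-3\theta)s_k}$. Let

$$\mathcal J_k=\Big\{j:\int g_{k,j}\cdot dY>(1-\theta)\tau_k\Big\}.$$

Under $P_0$, the integral is a centered Gaussian variable with variance in $[\tau_k-2,\tau_k]$. Tilting by $\Xi_{k,j}$ makes its mean equal to its variance. Gaussian tail bounds then give

$$P_0(j\in\mathcal J_k)\le e^{-(1-2\theta)s_k},\qquad E_0[\Xi_{k,j};\ j\notin\mathcal J_k]\le Ce^{-\theta^2s_k}.$$

By Markov's inequality and Borel–Cantelli, almost surely, for all large $k$,

$$\frac{|\mathcal J_k|}{K_k}\le k^2e^{-(1-2\theta)s_k},\qquad\frac1{K_k}\sum_{j\notin\mathcal J_k}\Xi_{k,j}\le k^2e^{-\theta^2s_k}. \tag{22}$$

Fix an observation path for which all these estimates hold. By (5), the mean number of particles alive at $T'_k$ with a label $(k,j)$, $j\in\mathcal J_k$, is

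$$Nw_km_k\frac{|\mathcal J_k|}{K_k}\le e^{-\theta s_k+o(s_k)}.$$

With conditional probability tending to $1$ there is no such particle. Offspring inherit their labels, so there is then none at $T_k$ either.

By (5) and (22), the other labels contribute to $(U_N(T_k),\varphi)$ a nonnegative quantity of conditional mean at most $e^{-s_k/2-\theta^2s_k+o(s_k)}$. By (21), this is $o(p_{T_k}(\varphi))$. Hence $(U_N(T_k),\varphi)\le\frac12p_{T_k}(\varphi)$ with conditional probability tending to $1$. On that event, for large $k$,

$$\mathcal E_N(T_k,\varphi)\ge\frac{p_{T_k}(\varphi)}{2Z_{T_k}}>\varepsilon_k.$$

None of these bounds depends on the system or on $N$ in the stated range. □

REMARK 2. The proof of (ii) used only three properties of the system: particles and their offspring follow the signal dynamics, (5) holds for functions of the current position, and the particles have mass $1/N$ at time $T'_k$. It therefore also applies to algorithms that use hidden particle states to give up condition (b) while remaining unbiased. The ticketed algorithm of Hairer and Weare is one of these ([12], Theorem 4.1).

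## REFERENCES

[1] ADLER, R. J. and TAYLOR, J. E. (2007). *Random Fields and Geometry*. Springer, New York.

[2] BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities*. Oxford Univ. Press.

[3] CÉROU, F., DEL MORAL, P. and GUYADER, A. (2011). A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.* **47** 629–649.

[4] CHATTERJEE, S. and DIACONIS, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* **28** 1099–1135.

[5] CHOPIN, N. (2004). Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. *Ann. Statist.* **32** 2385–2411.

[6] CRISAN, D. (2003). Exact rates of convergence for a branching particle approximation to the solution of the Zakai equation. *Ann. Probab.* **31** 693–718.

[7] CRISAN, D., GAINES, J. and LYONS, T. (1998). Convergence of a branching particle method to the solution of the Zakai equation. *SIAM J. Appl. Math.* **58** 1568–1590.

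[8] DEL MORAL, P. and GUIONNET, A. (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.* **37** 155–194.

[9] DERRIDA, B. (1981). Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B* **24** 2613–2626.

[10] DE SAPORTA, B. and YAO, J.-F. (2005). Tail of a linear diffusion with Markov switching. *Ann. Appl. Probab.* **15** 992–1018.

[11] DOUC, R., MOULINES, E. and OLSSON, J. (2014). Long-term stability of sequential Monte Carlo methods under verifiable conditions. *Ann. Appl. Probab.* **24** 1767–1802.

[12] HAIRER, M. and WEARE, J. (2014). Improved diffusion Monte Carlo. *Comm. Pure Appl. Math.* **67** 1995–2021.

[13] MEYN, S. P. and TWEEDIE, R. L. (1993). Stability of Markovian processes III: Foster–Lyapunov criteria for continuous-time processes. *Adv. in Appl. Probab.* **25** 518–548.

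[14] VAN HANDEL, R. (2009). Uniform time average consistency of Monte Carlo particle filters. *Stochastic Process. Appl.* **119** 3835–3861.

[15] WHITELEY, N. (2013). Stability properties of some particle filters. *Ann. Appl. Probab.* **23** 2500–2537.

[16] ZAKAI, M. (1969). On the optimal filtering of diffusion processes. *Z. Wahrsch. Verw. Gebiete* **11** 230–243.
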